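# Consistent and rate optimal low tubal-rank plus sparse tensor regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Roy and Michailidis (2022) introduced a regression model whose $d_1\times d_2\times d_3$ coefficient is the sum of a low tubal-rank tensor and a tensor with $s$ non-zero column fibers. Their error bound contains a non-identifiability term $\alpha^2s/d_2$ that does not decrease with the sample size. We construct a polynomial time estimator for which $s$ in this term is replaced by the number of lateral slices containing more than $k$ non-zero fibers. The choice $k=0$ needs no new assumption on the coefficient. Larger values need an incoherence condition, which typical cubical tensors of bounded tubal rank satisfy with $k$ proportional to $d_3$. Both components are then estimated consistently, even when a constant fraction of the fibers in every slice carry arbitrary effects. The original convex program fails in this regime for every choice of its tuning parameters. We also prove matching minimax lower bounds, which show that the low-rank term of the original bound is too small by a factor of $d_3$.

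**MSC2020 subject classifications:** Primary 62J05, 62J07; secondary 62C20, 15A69.

**Keywords and phrases:** Tensor regression, tubal rank, column sparsity, identifiability, minimax rate.

## 1. Introduction

Predictors in imaging and in longitudinal studies often come as multiway arrays. The corresponding regression coefficients can be estimated from a moderate sample only if they have low dimensional structure; see [25, 14]. Roy and Michailidis [15] proposed the model

$$y_i=\langle \mathcal L^*+\mathcal S^*,\mathcal X_i\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\mathcal L^*\in\mathbb R^{d_1\times d_2\times d_3}$ has tubal rank $r$ in the sense of [9], and $\mathcal S^*$ has $s$ non-zero column fibers. For example, suppose that $d_1$ variables are recorded for $d_2$ groups on $d_3$ occasions. Then $\mathcal L^*$ describes a baseline common to the groups, and $\mathcal S^*$ marks the group-occasion pairs that depart from it. Each component has its own interpretation, so the loss is

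$$e^2(\mathcal L,\mathcal S)=\|\mathcal L-\mathcal L^*\|_F^2+\|\mathcal S-\mathcal S^*\|_F^2 .$$

The estimator of [15] minimizes

$$\frac1{2n}\sum_{i=1}^n(y_i-\langle\mathcal L+\mathcal S,\mathcal X_i\rangle)^2+\frac{\lambda_L}{d_3}\|\mathrm{Circ}(\mathcal L)\|_*+\lambda_S\|\mathcal S\|_{2,1}.\tag{2}$$

Suppose that the errors and predictors are Gaussian, and that every lateral slice of $\mathcal L^*$ has norm at most $\alpha/\sqrt{d_2}$ (the *spikiness* restriction). The main theorem of [15], their Theorem 3.4, asserts that with probability at least $1-(d_2d_3)^{-9}$,

$$e^2(\hat{\mathcal L},\hat{\mathcal S})\lesssim\sigma^2c_u^2\,\frac{r(d_1+d_2)+sd_1+s\log(d_2d_3)}{n}+\frac{\alpha^2s}{d_2},\tag{3}$$

where $c_u^2$ bounds the covariance of the predictors. The last term does not depend on $n$. It is at least $\|\mathcal L^*\|_F^2$ as soon as there is one non-zero fiber per lateral slice.

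A term of this kind was shown in [1] to be unavoidable for matrices under a spikiness restriction. It persists in the sharper theory of [19] for trace regression, and spikiness remains the identifying restriction in recent additive tensor models [6]. For *elementwise* sparsity, the term can be removed by assuming incoherent singular vectors. See [5, 7] for fully observed matrices, [12, 16] for fully observed tensors, and [22, 18, 24, 4] for matrices observed through linear measurements. Among the statistical results, the sparsity allowed in [24] decreases with the condition number, and the estimator of [4] is the global minimizer of a non-convex program.

These consistency results do not cover sparsity at the level of whole columns. For a matrix, incoherence cannot help, because any column of the low-rank part can be moved to the sparse part. One can then recover only the column space and the positions of the outlying columns [23]. Fiber outliers have been treated algorithmically for the Tucker rank in [8]. When $\mathcal S^*$ is absent, the rate in (1) is known to be $r(d_1+d_2)d_3/n$; see [17] for upper bounds and [11] for a minimax lower bound.

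Our starting point is that the matrix obstruction concerns whole lateral slices, whereas a column fiber is only a $1/d_3$ share of a slice. The contributions of the paper are as follows.

1. We give a polynomial time estimator whose non-identifiability term is $\alpha^2h/d_2$, where $h$ counts the lateral slices of $\mathcal S^*$ with more than $k$ non-zero fibers (Theorem 3.4). It adapts to the rank and the sparsity, and the bound involves no condition number of $\mathcal L^*$. When $h=0$ it is consistent and needs no spikiness restriction.
2. The accompanying condition on $\mathcal L^*$ is void for $k=0$. For typical $d\times d\times d$ tensors it holds up to $k\asymp d/r+d/\sqrt{r\log d}$ (Proposition 3.5). In contrast, program (2) is inconsistent on such a class once $k>32\sqrt d$ (Proposition 4.2).
3. We prove matching lower bounds, both on the class of [15] and for $k\ge1$ (Theorem 4.1). In particular, no estimator satisfies (3) as stated: $r(d_1+d_2)$ must be replaced by $r(d_1+d_2)d_3$.

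We know of no earlier consistency result for the two components of (1).

Section 2 introduces the incoherence condition and the estimator. Section 3 contains the error bounds, Section 4 the comparisons, and Section 5 a discussion. Proofs are in Appendix A, and the background they use is in Appendix B.

**Notation:** The third mode is indexed by $t\in\mathbb Z_{d_3}$. The block-circulant matrix $\mathrm{Circ}(\mathcal A)$ has the frontal slice $A_{::,t-t'}$ as its $(t,t')$ block. Its rows and columns are labelled $(i,t)$ and $(j,t')$, and its rank is $\rho(\mathcal A)$. The t-product $*$, the transpose and the identity $\mathcal I$ correspond under $\mathrm{Circ}$ to their matrix counterparts. The same holds for projections and for the order $\preceq$ between symmetric tensors.

The *support* of $\mathcal A$ is the set of positions $(j,t)$ at which the column fiber $a_{:jt}$ is non-zero. The tensor $\mathcal A_E$ keeps the fibers with positions in $E$ and is zero elsewhere. The Euclidean norms of the fibers, in decreasing order, are $\|\mathcal A\|_{(1)},\|\mathcal A\|_{(2)},\dots$, and their sum is $\|\mathcal A\|_{2,1}$. The spectral and nuclear norms are $\|\cdot\|_{sp}$ and $\|\cdot\|_*$, and $A[E,E']$ denotes a submatrix. We write $\mathbb X\mathcal A=(\langle\mathcal A,\mathcal X_i\rangle)_{i\le n}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

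## 2. The model and its estimation

Fix an integer $0\le k\le d_3$. For a set $E$ of positions, let $h_k(E)$ be the number of indices $j$ for which $E$ contains more than $k$ positions $(j,t)$. We call these lateral slices *heavy*, and we call $E$ *light* if $h_k(E)=0$.

Let $\mathcal P_{\mathcal L}$ and $\mathcal Q_{\mathcal L}$ be the tensors whose block-circulant matrices project orthogonally onto the column space and the row space of $\mathrm{Circ}(\mathcal L)$. Let $\beta_k(\mathcal W)$ be the sum of the $k$ largest spectral norms of the frontal slices of $\mathcal W$. This convex function is a block version of the cumulative coherence of [20]. Define

$$\mu_k(\mathcal L)=\min_{\mathcal W\succeq\mathcal P_{\mathcal L}}\beta_k(\mathcal W),\qquad \nu_k(\mathcal L)=\max_{E\text{ light}}\big\|\mathrm{Circ}(\mathcal Q_{\mathcal L})[E,E]\big\|_{sp}.$$

**Definition 2.1.** Set $\delta=2^{-11}$. A tensor $\mathcal L$ is *$k$-spread* if $\mu_k(\mathcal L)\le\delta$ and $\nu_k(\mathcal L)\le\delta$.

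Both quantities lie in $[0,1]$ and depend only on the singular subspaces of $\mathcal L$. As in [5], they measure how much of these subspaces can be concentrated on a sparse set. Every tensor is $0$-spread. When $d_3=1$, no non-zero tensor is $1$-spread, so the case $k\ge1$ has no counterpart for matrices.

Throughout, $a=\alpha/\sqrt{d_2}$. We allow $\alpha=\infty$, with the convention $\infty\cdot0=0$.

### 2.1. Estimation of the two components

Introduce the weights

$$w_0^2=d_1+d_2+\log d_3,\qquad w_i^2=d_1+\log\frac{ed_2d_3}{i}\quad(1\le i\le d_2d_3),$$

and put $\phi(q)=\sum_{i=1}^qw_i^2$. The function $\phi$ is subadditive, and $\phi(q)\asymp qd_1+q\log(ed_2d_3/q)$. We use the norm

$$N(\Delta)=\min_{\mathcal A+\mathcal B=\Delta}\Big\{\frac{w_0}{\sqrt{d_3}}\|\mathrm{Circ}(\mathcal A)\|_*+\sum_{i\ge1}w_i\|\mathcal B\|_{(i)}\Big\}.$$

Its second part is a group SLOPE penalty [3]; sorted penalties were used for additive decompositions in [19].

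The procedure takes a penalty level $\lambda>0$ and a complexity budget $m$. It also uses $\gamma=2^{-13}c_l^2$, where $c_l^2$ is the lower bound on the covariance of the predictors in (7) below.

> **Algorithm 1** Alternating refitting and splitting
>
> **Input:** the data and $k,\alpha,\lambda,\gamma,m,T$.
>
> **Initialize:** $\mathcal L=\mathcal S=0$.
>
> **Repeat** $T$ times: perform Steps 1 to 4 and replace $(\mathcal L,\mathcal S)$ by $(\mathcal L^+,\mathcal S^+)$.
>
> **Output:** the last pair, denoted $(\hat{\mathcal L},\hat{\mathcal S})$.

**Step 1:** Refit the sum. Let $\hat\Delta$ minimize
$$\frac1{2n}\|y-\mathbb X(\mathcal L+\mathcal S+\Delta)\|_2^2+\gamma\lambda N(\Delta),$$
and set $\mathcal M=\mathcal L+\mathcal S+\hat\Delta$. This is a convex program of the same type as (2), applied to the residuals. The decomposition it produces is discarded.

**Step 2:** Update the sparse component. Among sets with $\phi(|E|)\le m$, let $E^+$ minimize
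$$\|(\mathcal M-\mathcal L)_{E^c}\|_F^2+\mathrm{pen}(E),\qquad \mathrm{pen}(E)=\lambda^2\phi(|E|)+12a^2h_k(E),$$
and set $\mathcal S^+=(\mathcal M-\mathcal L)_{E^+}$. Within each lateral slice it is optimal to select the largest fibers. Hence $E^+$ is found by dynamic programming over the slices, with the number of selected fibers as the state.

**Step 3:** Find a spread column space. With $\mathcal Y=\mathcal M-\mathcal S^+$, let $(\hat{\mathcal P},\hat{\mathcal W})$ solve the semidefinite program
$$\min\ \langle\mathcal Y,(\mathcal I-\mathcal P)*\mathcal Y\rangle\quad\text{subject to}\quad0\preceq\mathcal P\preceq\mathcal I,\quad\mathcal P\preceq\mathcal W,\quad\beta_k(\mathcal W)\le\delta .$$
Let $\Pi$ be the spectral projection of $\hat{\mathcal P}$ for the eigenvalues in $[1/2,1]$. The device of relaxing a norm-constrained projection and then rounding it appears, with a different constraint, in [2].

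**Step 4:** Update the low tubal-rank component. Among tensors with $\Pi*\mathcal A=\mathcal A$ and $w_0^2\rho(\mathcal A)\le m$, let $\mathcal L'$ minimize
$$\|\mathcal Y-\mathcal A\|_F^2+\lambda^2w_0^2\rho(\mathcal A).$$
It is computed by truncating the SVDs of the Fourier slices of $\Pi*\mathcal Y$. The ranks are chosen by dynamic programming, with conjugate frequencies treated together. Finally, obtain $\mathcal L^+$ by rescaling to norm $a$ every lateral slice of $\mathcal L'$ whose norm exceeds $a$.

Steps 2 and 4 follow the pattern of alternating thresholding [13]. Step 3 prevents the low-rank iterate from absorbing the sparse component.

Each iteration takes polynomial time. We state the results for exact minimizers. It suffices to find feasible points with objective accuracy $\gamma\lambda^2$ in Step 1 and $\lambda^2$ in Step 3, since this only adds $O(\lambda^2)$ to the recursion (14) in the proof.

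## 3. Theoretical results

**Additional notation:** Suppose that $\rho(\mathcal L^*)\le R$ and that the support $E^*$ of $\mathcal S^*$ has at most $s$ elements, where $1\le s\le d_2d_3$. Tubal rank $r$ allows the choice $R=rd_3$. Put
$$\psi=w_0^2R+\phi(s),\qquad h=h_k(E^*)\le\min\Big\{d_2,\Big\lfloor\frac{s}{k+1}\Big\rfloor\Big\}.$$
For any pair, define
$$\psi(\mathcal L,\mathcal S)=w_0^2\rho(\mathcal L)+\phi(|\mathrm{supp}\,\mathcal S|),\qquad\Phi(\mathcal L,\mathcal S)=e^2(\mathcal L,\mathcal S)+2\lambda^2\psi(\mathcal L,\mathcal S).$$

The argument has four stages. Lemma 3.1 shows that the low-rank error cannot concentrate on a light set. Lemma 3.2 shows that Step 1 estimates the sum with an error much smaller than $\Phi$. Lemma 3.3 combines the two for fixed predictors and errors, and Theorem 3.4 covers the Gaussian model.

**Lemma 3.1.** *Suppose that $\nu_k(\mathcal L^*)\le\delta$, that $\mu_k(\mathcal L)\le2\delta$, and that the lateral slices of both tensors have norm at most $a$. Then, for every set $E$ of positions,*
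$$\|(\mathcal L-\mathcal L^*)_E\|_F^2\le3\delta\|\mathcal L-\mathcal L^*\|_F^2+4a^2h_k(E).$$

This plays the role of the separation lemma of [4], which concerns single entries of a difference of incoherent matrices. Here only *one* side of each tensor is restricted. Consequently the algorithm has to enforce only the condition on $\mu_k$, and it can do so by convex programming.

We make the following assumptions.

**Assumption 1.** Whenever $N(\mathcal Z)\le2^8\sqrt m\,\|\mathcal Z\|_F$,
$$\frac1n\|\mathbb X\mathcal Z\|_2^2\ge\frac{c_l^2}2\|\mathcal Z\|_F^2.\tag{4}$$

**Assumption 2.** $\mathcal L^*$ is $k$-spread, and its lateral slices have norm at most $\alpha/\sqrt{d_2}$.

**Assumption 3.** $\psi\le m$ and, for all $\mathcal Z$,
$$\frac1n\langle\varepsilon,\mathbb X\mathcal Z\rangle\le\frac{\gamma\lambda}2\max\{N(\mathcal Z),\sqrt\psi\,\|\mathcal Z\|_F\}.\tag{5}$$

- Assumption 1 is a restricted strong convexity condition.
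- For $k=0$, Assumption 2 is exactly the spikiness restriction of [15]. For $\alpha=\infty$ it places no bound on the size of $\mathcal L^*$.
- Assumption 3 asks that the budget cover the truth and that the penalty dominate the noise.

**Lemma 3.2.** *Under Assumptions 1 and 3, if $\psi(\mathcal L,\mathcal S)\le2m$, the output of Step 1 satisfies*
$$\|\mathcal M-\mathcal L^*-\mathcal S^*\|_F^2\le2^{-10}\{\Phi(\mathcal L,\mathcal S)+2\lambda^2\psi\}.$$

**Lemma 3.3.** *Under Assumptions 1, 2 and 3, for every $T$,*
$$e^2(\hat{\mathcal L},\hat{\mathcal S})\le2^{-T}\big(\|\mathcal L^*\|_F^2+\|\mathcal S^*\|_F^2\big)+70\lambda^2\psi+1360\,\frac{\alpha^2h}{d_2}.\tag{6}$$

We now adopt the stochastic setting of [15]. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the predictors. The $n$ vectorized predictors, stacked into one vector, have law $N(0,\Sigma)$ with
$$c_l^2I\preceq\Sigma\preceq c_u^2I.\tag{7}$$
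Different predictors may be dependent. Put $\kappa=c_u/c_l$.

**Theorem 3.4.** *There are absolute constants $c_1,C_1>0$ with the following property. Suppose that $\psi\le m\le c_1n/\kappa^4$ and $\lambda\ge C_1\sigma c_u/(c_l^2\sqrt n)$. Then, with probability at least $1-\exp(-9\psi)$, inequality (6) holds simultaneously for all pairs with the given $R$ and $s$ that satisfy Assumption 2.*

*In particular, if $\sigma>0$, $\lambda=C_1\sigma c_u/(c_l^2\sqrt n)$ and $2^T\lambda^2\ge\|\mathcal L^*\|_F^2+\|\mathcal S^*\|_F^2$, then on the same event*
$$e^2(\hat{\mathcal L},\hat{\mathcal S})\le C\,\frac{\sigma^2c_u^2}{c_l^4}\cdot\frac{R(d_1+d_2+\log d_3)+sd_1+s\log(ed_2d_3/s)}{n}+C\,\frac{\alpha^2h}{d_2}.\tag{8}$$

With the choice $m=c_1n/\kappa^4$, the estimator uses no knowledge of $R$, $s$ or $h$. The sample size requirement is then $n\gtrsim\kappa^4\psi$. The dependence on $c_l$, which is absorbed into the constants in (3), is explicit in (8).

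In the first term of (8), $R(d_1+d_2)$ counts the parameters of $\mathcal L^*$ and $sd_1$ counts those of $\mathcal S^*$. The cost of locating the support is $s\log(ed_2d_3/s)$, in place of $s\log(d_2d_3)$. The failure probability is exponentially small in $\psi$, and it is always below $(d_2d_3)^{-9}$.

The main difference lies in the last term. For $k=0$ it already depends only on the number of affected lateral slices, which is at most $\min\{s,d_2\}$ and can be as small as $s/d_3$. For general $k$ it improves on $\alpha^2s/d_2$ by a factor of order at least $k+1$, wherever the fibers are located. It vanishes when the support is light.

The next result describes how large $k$ can be. Let $d=\min\{d_1,d_2\}$ and consider the range
$$r+\log d_3\le c_0d,\qquad1\le k\le c_0\min\Big\{d_3,\ \frac dr+\sqrt{\frac{d\,d_3}{r\log(ed_3)}}\Big\},\tag{9}$$
where $c_0\le\delta$ is a sufficiently small absolute constant.

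**Proposition 3.5.** *Assume (9). Let $\mathcal G\in\mathbb R^{d_1\times r\times d_3}$ and $\mathcal H\in\mathbb R^{d_2\times r\times d_3}$ each have i.i.d. entries that are standard Gaussian or uniform signs. With probability at least $1-2\exp(-cd)$, the tensor $\mathcal G*\mathcal K*\mathcal H^T$ is $k$-spread for every $\mathcal K\in\mathbb R^{r\times r\times d_3}$.*

The core $\mathcal K$ is unrestricted, so these tensors can be arbitrarily ill conditioned. Combining the last two results gives the following.

**Corollary 3.5.1.** *In the setting of Proposition 3.5, take $R=rd_3$ and $\alpha=\infty$, and suppose that $m$, $\lambda$ and $T$ are as required for (8). With probability at least $1-2\exp(-cd)-\exp(-9\psi)$,*
$$e^2(\hat{\mathcal L},\hat{\mathcal S})\le C\,\frac{\sigma^2c_u^2}{c_l^4}\cdot\frac{r(d_1+d_2)d_3+sd_1+s\log(ed_2d_3/s)}n$$
*for every $\mathcal L^*=\mathcal G*\mathcal K*\mathcal H^T$ and every $\mathcal S^*$ with at most $s$ non-zero fibers, at most $k$ of them in any lateral slice.*

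The support and the values of $\mathcal S^*$ may depend on $\mathcal L^*$. When $rd_3=O(d)$, the corollary allows a constant fraction of the fibers of every slice to be non-zero. This is optimal up to the constant, because for $k=d_3$ whole slices can be exchanged between the components.

## 4. Performance evaluation

We compare Algorithm 1 analytically with two benchmarks: the best possible estimator, and program (2).

Let $\Theta_k(r,s,h,\alpha)$ be the set of pairs such that $\mathcal L^*$ has tubal rank at most $r$ and satisfies Assumption 2, while $\mathcal S^*$ has at most $s$ non-zero fibers and at most $h$ heavy slices.

**Theorem 4.1.** *Let $\sigma>0$, $1\le r\le d$ and $1\le s\le d_2d_3$. Suppose that one of the following holds:*

*(a) $k=0$, $h=\min\{s,d_2\}$ and $\alpha<\infty$;*

*(b) (9) holds and $s\le kd_2$; if $h\ge1$, then also $\alpha<\infty$, $k\le\delta d_1$ and $kh\le\delta s$.*

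*Then, for every $n$, every $\Sigma$ satisfying (7) and every estimator, there is a pair in $\Theta_k(r,s,h,\alpha)$ for which, with probability at least $1/4$,*
$$e^2(\hat{\mathcal L},\hat{\mathcal S})\ge c\Big[\min\Big\{\frac{\sigma^2r(d_1+d_2)d_3}{c_u^2n},\alpha^2\Big\}+\frac{\sigma^2\phi(s)}{c_u^2n}+\frac{\alpha^2h}{d_2}\Big].$$

Case (a) is the class of [15]. In both cases, (8) with $R=rd_3$ is therefore the minimax rate, provided that $\kappa$ is bounded, $n\ge C\kappa^4\psi$, $\log d_3\le d_1+d_2$ and the minimum is attained by its first argument. The last proviso excludes only baselines so weak that estimating them by zero is already rate optimal.

**Remark 4.1.** Take $d_1=d_2=d_3=d$, $r=s=1$, $\sigma=1$, $\Sigma=I$ and $\alpha^2=d^2/n$. The right side of (3) is $O(d/n)$, whereas Theorem 4.1 gives a lower bound $cd^2/n$. Hence, for large $d$, no estimator satisfies (3), whatever the sample size. The discrepancy arises in Lemma 3.2 and Assumption 3 of [15]. There the norm dual to $d_3^{-1}\|\mathrm{Circ}(\cdot)\|_*$ is taken to be $d_3^{-1}\|\mathrm{Circ}(\cdot)\|_{sp}$, while it is in fact $\|\mathrm{Circ}(\cdot)\|_{sp}$.

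Our last result shows that the guarantee of Theorem 3.4 cannot be obtained by a finer analysis of (2).

**Proposition 4.2.** *Assume (9) with $r=1$, and let $k>32\sqrt{d_3}$. There are a $k$-spread $\mathcal L^*$ of tubal rank one and an $\mathcal S^*$ with light support, both of Frobenius norm one, with the following property. For all data and all $\lambda_L,\lambda_S>0$, every minimizer of (2) has $e^2(\hat{\mathcal L},\hat{\mathcal S})>1/64$.*

For the same pair, the error of Algorithm 1 is $O(1/n)$ by Theorem 3.4.

## 5. Discussion

When the baseline in (1) is spread, non-identifiability is confined to the lateral slices that contain many idiosyncratic fibers. Algorithm 1 pays only for those slices, and otherwise attains the parametric rate from a sample of the order of the number of parameters.

Some limitations remain. The level $k$ is an input, as $\alpha$ is in [15]; it specifies which effects count as idiosyncratic. The constants have not been optimized and are too conservative to guide tuning in small problems. We also do not know whether the range (9) is the largest one attainable in polynomial time when $rd_3$ is much larger than $d$.

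## Appendix A: Proofs

We prove the three deterministic lemmas first, then the results for random predictors and random baselines, and finally the results of Section 4.

### Proof of Lemma 3.1

Let $\mathcal D=\mathcal L-\mathcal L^*$. Each heavy slice contributes at most $4a^2$ to $\|\mathcal D_E\|_F^2$. After removing these slices from $E$, we may assume that $E$ is light. Since $\mathcal L^**\mathcal Q_{\mathcal L^*}=\mathcal L^*$, we have the orthogonal decomposition
$$\mathcal D=\mathcal D_1+\mathcal D_2,\qquad\mathcal D_1=\mathcal D*\mathcal Q_{\mathcal L^*},\qquad\mathcal D_2=\mathcal L*(\mathcal I-\mathcal Q_{\mathcal L^*}).$$
We use the fact that a vector $x$ in the range of an orthogonal projection $P$ satisfies $\|x_F\|_2^2\le\|P[F,F]\|_{sp}\|x\|_2^2$ for every set $F$ of coordinates.

Each horizontal slice of $\mathcal D_1$, after the reflection $t\mapsto-t$, lies in the range of $\mathrm{Circ}(\mathcal Q_{\mathcal L^*})$. The reflection preserves lightness. Hence $\|(\mathcal D_1)_E\|_F^2\le\delta\|\mathcal D_1\|_F^2$.

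Each lateral slice of $\mathcal D_2$ lies in the range of $\mathrm{Circ}(\mathcal P_{\mathcal L})$. Choose $\mathcal W\succeq\mathcal P_{\mathcal L}$ with $\beta_k(\mathcal W)\le2\delta$, and consider a principal submatrix of $\mathrm{Circ}(\mathcal W)$ formed by at most $k$ block rows and columns. The spectral norms of the blocks in any of its block rows or columns sum to at most $2\delta$, so its spectral norm is at most $2\delta$. The same bound follows for $\mathrm{Circ}(\mathcal P_{\mathcal L})$. Hence $\|(\mathcal D_2)_E\|_F^2\le2\delta\|\mathcal D_2\|_F^2$.

By the Cauchy–Schwarz inequality,
$$\|\mathcal D_E\|_F^2\le\big(\sqrt\delta\|\mathcal D_1\|_F+\sqrt{2\delta}\|\mathcal D_2\|_F\big)^2\le3\delta\|\mathcal D\|_F^2.\qquad\square$$

### Proof of Lemma 3.2

Put $\Delta^*=\mathcal L^*+\mathcal S^*-\mathcal L-\mathcal S$, $\mathcal Z=\hat\Delta-\Delta^*$ and $\Phi=\Phi(\mathcal L,\mathcal S)$. Subadditivity of the rank and of $\phi$, together with the Cauchy–Schwarz inequality, gives
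$$N(\Delta^*)\le\sqrt{\psi(\mathcal L,\mathcal S)+\psi}\;e(\mathcal L,\mathcal S).$$
Consequently,
$$N(\Delta^*)^2\le3m\Phi,\qquad2\lambda N(\Delta^*)\le\Phi+\lambda^2\psi.\tag{10}$$
Compare the objective at $\hat\Delta$ and at $\Delta^*$, and use $N(\mathcal Z)\le N(\hat\Delta)+N(\Delta^*)$ and (5). This yields
$$\frac1{2n}\|\mathbb X\mathcal Z\|_2^2+\gamma\lambda N(\mathcal Z)\le\frac{\gamma\lambda}2\max\{N(\mathcal Z),\sqrt\psi\|\mathcal Z\|_F\}+2\gamma\lambda N(\Delta^*).\tag{11}$$

Suppose first that $N(\mathcal Z)>2^8\sqrt m\|\mathcal Z\|_F$. The maximum in (11) is then $N(\mathcal Z)$, so $N(\mathcal Z)\le4N(\Delta^*)$. By (10), $\|\mathcal Z\|_F^2\le48\cdot2^{-16}\Phi\le2^{-10}\Phi$.

Otherwise (4) applies. With $\theta=\gamma/c_l^2=2^{-13}$, inequality (11) gives
$$\|\mathcal Z\|_F^2\le2\theta\lambda\sqrt\psi\|\mathcal Z\|_F+8\theta\lambda N(\Delta^*).$$
The first term on the right is at most $\frac12\|\mathcal Z\|_F^2+2\theta^2\lambda^2\psi$. By (10),
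$$\|\mathcal Z\|_F^2\le4\theta^2\lambda^2\psi+8\theta(\Phi+\lambda^2\psi)\le2^{-10}(\Phi+2\lambda^2\psi).\qquad\square$$

### Proof of Lemma 3.3

We may assume that $a^2h<\infty$.

*Properties of the iterates.* The definition of $\Pi$ gives
$$\Pi\preceq2\hat{\mathcal P},\qquad\mathcal I-\Pi\preceq2(\mathcal I-\hat{\mathcal P}).$$
Rescaling lateral slices does not enlarge the column space of the block-circulant matrix. Hence $\mathcal P_{\mathcal L^+}\preceq\Pi\preceq2\hat{\mathcal W}$ and $\rho(\mathcal L^+)\le\rho(\mathcal L')$. It follows that every iterate, including the initial one, has $\mu_k(\mathcal L)\le2\delta$, lateral slices of norm at most $a$, and $\psi(\mathcal L,\mathcal S)\le2m$. Lemmas 3.1 and 3.2 therefore apply at every iteration.

Fix one iteration and put $z=\|\mathcal M-\mathcal L^*-\mathcal S^*\|_F^2$ and $x=\|\mathcal L-\mathcal L^*\|_F^2$.

*The sparse update.* Write $\mathcal B=\mathcal M-\mathcal L=\mathcal S^*+\mathcal V$. By Lemma 3.1, for every $E$,
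$$\|\mathcal V_E\|_F^2\le2z+6\delta x+8a^2h_k(E).$$
The set $E^*$ is feasible in Step 2, and $\mathcal B=\mathcal V$ outside $E^*$. Optimality of $E^+$ thus gives
$$\|\mathcal B_{E^*\setminus E^+}\|_F^2+\mathrm{pen}(E^+)\le\|\mathcal V_{E^+\setminus E^*}\|_F^2+\mathrm{pen}(E^*).$$
On the other hand,
$$\|\mathcal S^+-\mathcal S^*\|_F^2=\|\mathcal V_{E^+}\|_F^2+\|\mathcal S^*_{E^*\setminus E^+}\|_F^2\le\|\mathcal V_{E^+}\|_F^2+2\|\mathcal V_{E^*}\|_F^2+2\|\mathcal B_{E^*\setminus E^+}\|_F^2.$$
Combining the three displays,
$$\begin{aligned}\|\mathcal S^+-\mathcal S^*\|_F^2+2\,\mathrm{pen}(E^+)&\le3\|\mathcal V_{E^+}\|_F^2+2\|\mathcal V_{E^*}\|_F^2+2\,\mathrm{pen}(E^*)\\&\le10z+30\delta x+24a^2h_k(E^+)+40a^2h+2\lambda^2\phi(s).\end{aligned}$$
The finite quantity $24a^2h_k(E^+)$ appears on both sides and cancels. We obtain
$$\Phi_S:=\|\mathcal S^+-\mathcal S^*\|_F^2+2\lambda^2\phi(|E^+|)\le10z+30\delta x+40a^2h+2\lambda^2\phi(s).\tag{12}$$

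*The low-rank update.* Let $\xi=\|\mathcal Y-\mathcal L^*\|_F^2$, so that $\xi\le2z+2\Phi_S$. Since $\mu_k(\mathcal L^*)\le\delta$, the projection $\mathcal P_{\mathcal L^*}$ is feasible in Step 3. Its objective value is $\|(\mathcal I-\mathcal P_{\mathcal L^*})*(\mathcal Y-\mathcal L^*)\|_F^2\le\xi$. Therefore $\|(\mathcal I-\Pi)*\mathcal Y\|_F^2\le2\xi$, and
$$\|\mathcal Y-\Pi*\mathcal L^*\|_F^2=\|(\mathcal I-\Pi)*\mathcal Y\|_F^2+\|\Pi*(\mathcal Y-\mathcal L^*)\|_F^2\le3\xi.$$
The tensor $\Pi*\mathcal L^*$ is feasible in Step 4, so
$$\|\mathcal Y-\mathcal L'\|_F^2+\lambda^2w_0^2\rho(\mathcal L')\le3\xi+\lambda^2w_0^2R.$$
The final rescaling is the Euclidean projection onto a convex set containing $\mathcal L^*$. Hence $\|\mathcal L^+-\mathcal L^*\|_F^2\le2\|\mathcal Y-\mathcal L'\|_F^2+2\xi$, and
$$\|\mathcal L^+-\mathcal L^*\|_F^2+2\lambda^2w_0^2\rho(\mathcal L^+)\le8\xi+2\lambda^2w_0^2R\le16z+16\Phi_S+2\lambda^2w_0^2R.\tag{13}$$

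*Contraction.* From (12) and (13),
$$\Phi(\mathcal L^+,\mathcal S^+)\le186z+510\delta x+680a^2h+34\lambda^2\psi.$$
Now use Lemma 3.2, the bound $x\le\Phi(\mathcal L,\mathcal S)$, and $186\cdot2^{-10}+510\cdot2^{-11}<1/2$. This gives
$$\Phi(\mathcal L^+,\mathcal S^+)\le\tfrac12\Phi(\mathcal L,\mathcal S)+35\lambda^2\psi+680a^2h.\tag{14}$$
Iterating from $\Phi(0,0)=\|\mathcal L^*\|_F^2+\|\mathcal S^*\|_F^2$ proves (6). $\square$

### Proof of Theorem 3.4

By Lemma 3.3, it suffices to verify (4) and (5). Neither involves the true pair except through $\psi$.

*Gaussian width.* Let $\mathcal G\in\mathbb R^{d_1\times d_2\times d_3}$ be standard Gaussian. By Facts B.1 and B.2 and the rearrangement inequality,
$$\sup_{N(\mathcal Z)\le1}\langle\mathcal G,\mathcal Z\rangle\le\max\Big\{\max_\ell\frac{\|\tilde G_\ell\|_{sp}}{w_0},\ \max_i\frac{\|\mathcal G\|_{(i)}}{w_i}\Big\}.$$
The real and imaginary parts of $\tilde G_\ell$ each have i.i.d. Gaussian entries of variance at most one. Thus $\mathbb E\|\tilde G_\ell\|_{sp}\le2(\sqrt{d_1}+\sqrt{d_2})$. This norm is $1$-Lipschitz in $\mathcal G$, so Gaussian concentration gives $\mathbb E\max_\ell\|\tilde G_\ell\|_{sp}\le Cw_0$.

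Next, let $U=(d_2d_3)^{-1}\sum_{j,t}\exp(\|g_{:jt}\|_2^2/4-d_1)$. Then $\mathbb EU\le1$, and $i\exp(\|\mathcal G\|_{(i)}^2/4-d_1)\le d_2d_3U$ for all $i$. Taking logarithms gives $\|\mathcal G\|_{(i)}^2\le4w_i^2(1+U)$. Altogether,
$$\mathbb E\sup_{N(\mathcal Z)\le1}\langle\mathcal G,\mathcal Z\rangle\le C.\tag{15}$$

*Condition (4).* Let $K=\{\mathcal Z:\|\mathcal Z\|_F\le1,\ N(\mathcal Z)\le2^8\sqrt m\}$. We can write $\mathbb X\mathcal Z=A_{\mathcal Z}g$, where $g$ is standard Gaussian and $A_{\mathcal Z}=(I_n\otimes\mathrm{vec}(\mathcal Z)^T)\Sigma^{1/2}$. By (7),
$$\|A_{\mathcal Z}\|_{sp}\le c_u\|\mathcal Z\|_F,\qquad c_l^2n\|\mathcal Z\|_F^2\le\|A_{\mathcal Z}\|_F^2\le c_u^2n\|\mathcal Z\|_F^2.$$
Apply Fact B.3 to $\{A_{\mathcal Z}:\mathcal Z\in K\}$. Here $d_{sp}\le c_u$ and $d_F\le c_u\sqrt n$. By (15) and the majorizing measure theorem, $\gamma_2\le Cc_u\sqrt m$. Take $u=c_l^2n/4$. Since $1\le m\le n$, we obtain
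$$\sup_{\mathcal Z\in K}\big|\|\mathbb X\mathcal Z\|_2^2-\|A_{\mathcal Z}\|_F^2\big|\le Cc_u^2\sqrt{mn}+c_l^2n/4$$
with probability at least $1-2\exp(-cn/\kappa^4)$. For small $c_1$, the right side is at most $c_l^2n/2$ and the failure probability is at most $2\exp(-10m)$. Then (4) follows by homogeneity.

*Condition (5).* Let $K'=\{\mathcal Z:N(\mathcal Z)\le1,\ \|\mathcal Z\|_F\le\psi^{-1/2}\}$. Given $\varepsilon$, the tensor $\sum_i\varepsilon_i\mathcal X_i$ is centered Gaussian with covariance at most $c_u^2\|\varepsilon\|_2^2I$. The Sudakov–Fernique inequality, (15) and Gaussian concentration give
$$\sup_{\mathcal Z\in K'}\langle\varepsilon,\mathbb X\mathcal Z\rangle\le(C+\sqrt{20})\,c_u\|\varepsilon\|_2$$
with probability at least $1-\exp(-10\psi)$. Moreover, $\|\varepsilon\|_2\le2\sigma\sqrt n$ except with probability $\exp(-n/2)\le\exp(-10\psi)$. For large $C_1$, this gives (5) by homogeneity.

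Since $\psi\ge2$, the total failure probability is at most $4\exp(-10\psi)\le\exp(-9\psi)$. $\square$

### Proof of Proposition 3.5

For $\mathcal G\in\mathbb R^{p\times r\times d_3}$, put $G=\mathrm{Circ}(\mathcal G)$, $\mathcal W=\mathcal G*\mathcal G^T/(pd_3)$ and $W=\mathrm{Circ}(\mathcal W)$. Call $\mathcal G$ *regular* if

- (R1) $\frac12pd_3I\preceq G^TG\preceq\frac32pd_3I$;
- (R2) $\beta_k(\mathcal W)\le\delta/8$, and $\|W[E,E]\|_{sp}\le\delta/8$ for every light $E\subseteq\{1,\dots,p\}\times\mathbb Z_{d_3}$.

Under (R1), the projection onto the range of $G$ is at most $2W$. Hence $\mathcal G*\mathcal K*\mathcal H^T$ is $k$-spread whenever $\mathcal G$ and $\mathcal H$ are regular. The proposition thus follows from the next lemma.

**Lemma A.1.** *Assume (9) and let $p\ge d/2$. A tensor $\mathcal G\in\mathbb R^{p\times r\times d_3}$ with i.i.d. standard Gaussian or uniform sign entries is regular with probability at least $1-\exp(-cp)\ge1/2$.*

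*Proof.* Condition (9) holds with $p$ in place of $d$ and $2c_0$ in place of $c_0$. In particular $p\ge1/(2c_0)$. The constants below do not depend on $c_0$.

For a unit vector $z\in\mathbb C^r$, the quantity $\|\tilde G_\ell z\|_2^2$ is a sum of $p$ independent variables with mean one and bounded sub-exponential norm. Apply Bernstein's inequality on a $1/4$-net of size at most $81^r$, for each frequency. By Fact B.2, (R1) fails with probability at most $2d_381^r\exp(-cp)$.

For (R2), put $\Lambda=\log(ed_3)$ and distinguish two cases.

*Case 1: $p/r\ge d_3/\Lambda$.* Here $k/d_3\le2c_0$ and $kr/p\le4c_0$. The slice $W_{::0}$ equals $G_0G_0^T/(pd_3)$, where $G_0$ is a $p\times rd_3$ matrix with i.i.d. entries. Since $W\succeq0$, no other frontal slice has larger spectral norm. So, with probability at least $1-2\exp(-p)$,
$$\beta_k(\mathcal W)\le Ck\,\frac{p+rd_3}{pd_3}\le Cc_0.$$

Now fix a unit vector $z\in\mathbb R^{rd_3}$ and let $v=Gz$. Each coordinate $v_{jt}$ is a linear combination of the entries of horizontal slice $j$, with a coefficient vector of norm one. Hence $\mathbb E\exp(v_{jt}^2/4)\le2$. Let $f_j$ be the sum of the $k$ largest values of $v_{jt}^2$ over $t$. The $f_j$ are independent, and Jensen's inequality gives
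$$\mathbb E\exp\Big(\frac{f_j}{4k}\Big)\le\frac1k\sum_t\mathbb E\exp(v_{jt}^2/4)\le\frac{2d_3}k.$$
By Markov's inequality,
$$\sum_jf_j\le4k\{p\log(2d_3/k)+2rd_3+p\}$$
except with probability $\exp(-2rd_3-p)$. The function $z\mapsto(\sum_jf_j)^{1/2}=\max_{E\text{ light}}\|(Gz)_E\|_2$ is a seminorm. A union bound over a $1/2$-net of size $5^{rd_3}$ therefore shows that, with probability at least $1-\exp(-p)$,
$$\max_{E\text{ light}}\|W[E,E]\|_{sp}\le16\Big\{\frac k{d_3}\log\frac{2ed_3}k+\frac{2kr}p\Big\}\le Cc_0\log(1/c_0).$$

*Case 2: $p/r<d_3/\Lambda$.* Put $\eta=\sqrt{r\Lambda/(pd_3)}$. Here $k\eta\le4c_0$ and $\Lambda/d_3\le\eta$. Call a set of the form $\{(j,t_j):j\le p\}$ a *transversal*.

If a unit vector $x$ is supported on a transversal, then $G^Tx=A_x\mathrm{vec}(\mathcal G)$, where $A_x$ has $rd_3$ rows of norm one with disjoint supports. For two such vectors, $x^TGG^Tx'$ is thus a quadratic form in the entries of $\mathcal G$. Its matrix has spectral norm at most one and squared Frobenius norm at most $rd_3$. Also, $\mathbb EW=(r/p)I$.

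Apply Fact B.4 with $u=7p\Lambda$ to all pairs of transversals and all pairs of points from $1/4$-nets of their unit spheres. There are at most $(9d_3)^{2p}\le\exp(5p\Lambda)$ choices. With probability at least $1-2\exp(-2p)$, all transversals $J,J'$ therefore satisfy
$$\big\|(W-\tfrac rpI)[J,J']\big\|_{sp}\le C(\eta+\Lambda/d_3)\le C\eta.$$
Every frontal slice of $\mathcal W$ is a block of $W$ between two transversals, and every light set is contained in a disjoint union of $k$ transversals. Both quantities in (R2) are therefore at most $r/p+Ck\eta\le Cc_0$.

Choosing $c_0$ small gives (R2) in both cases and makes the total failure probability at most $\exp(-cp)\le1/2$. $\square$

### Proof of Theorem 4.1

It suffices to obtain each of the three terms separately.

Consider $M\ge2$ pairs in the class, each with $\|\mathcal L+\mathcal S\|_F\le\tau$, at mutual distance at least $\tau/2$. By (7), the Kullback–Leibler divergence between any two of the induced laws is at most $2nc_u^2\tau^2/\sigma^2$. Suppose that
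$$\tau^2\le\frac{\sigma^2\log M}{32c_u^2n}.\tag{16}$$
The divergences are then at most $(\log M)/16$. By Fano's inequality for $M\ge3$, and Pinsker's for $M=2$, every test errs with probability at least $1/4$ under one of the pairs. Hence every estimator has squared error at least $\tau^2/16$ with that probability under one of them.

We also use the following consequence of greedy selection and Hoeffding's inequality. A subset of $\{\pm1\}^D$ of relative size $\omega$ contains at least $\omega\exp(D/8)$ points at mutual Hamming distance greater than $D/4$.

*The low-rank term.* Take $\mathcal S=0$, $\tau\le\alpha$ and $D=rd_3\max\{d_1,d_2\}$.

In case (a), if $d_2\ge d_1$, fill the first $r$ horizontal slices with entries $\pm\tau/\sqrt D$. If $d_1>d_2$, take $r$ lateral slices with entries $\pm\tau/\sqrt{d_1d_2d_3}$ and repeat each of them $\lfloor d_2/r\rfloor$ times. All other entries are zero. The tubal rank is at most $r$, and the lateral slices have norm at most $\tau/\sqrt{d_2}$. Sign patterns at Hamming distance greater than $D/4$ give squared distance at least $\tau^2/2$.

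In case (b), take $\mathcal L=\zeta\,\mathcal G*\mathcal H^T$, where $\mathcal G$ and $\mathcal H$ are regular sign tensors and $\zeta^2=2\tau^2/(3rd_1d_2d_3^2)$. These tensors are $k$-spread, and by (R1) their lateral slices have norm at most $\tau/\sqrt{d_2}$. Fix the smaller factor and let the larger one range over a Hamming packing of the regular sign tensors. By Lemma A.1 we may take $\omega=1/2$. By (R1), the squared distances are at least $\tau^2/3$.

In both cases $\log M\ge cD$. The largest $\tau\le\alpha$ allowed by (16) gives the first term.

*The sparse term.* Take $\mathcal L=0$ and form $s$ disjoint blocks of positions. If $s\le d_2$, each block is a union of $\lfloor d_2/s\rfloor$ lateral slices. Otherwise, take $\lceil s/d_2\rceil$ blocks of the largest possible equal size in each slice, and retain $s$ of them. The common block size $b$ is at least $d_2d_3/(4s)$.

In each block choose one position, and give that fiber entries $\pm\tau/\sqrt{sd_1}$. All such tensors belong to the class. In case (b) their supports are light, because $\lceil s/d_2\rceil\le k$.

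Fix one such tensor $\mathcal S$ and draw another, $\mathcal S'$, uniformly. The event $\|\mathcal S-\mathcal S'\|_F\le\tau$ is the event $\langle\mathcal S,\mathcal S'\rangle\ge\tau^2/2$. By Hoeffding's inequality its probability is at most $\exp(-sd_1/8)$. It requires at least $s/2$ common positions, so its probability is also at most $2^sb^{-s/2}$. Greedy selection now gives a $\tau$-separated family with
$$\log M\ge cs\{d_1+\log(eb)\}\ge c\,\phi(s).$$
The second term follows from (16).

*The non-identifiability term.* Let $h\ge1$. We exhibit two pairs in the class with the same sum and with squared distance at least $ca^2h$. They induce the same law, so any estimator has error at least half their distance with probability at least $1/2$ under one of them.

In case (a), let $\mathcal L'_{1j0}=a$ for $j\le h$, with all other entries zero, and use $(\mathcal L',0)$ and $(0,\mathcal L')$.

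In case (b), let $q=k/\delta\le\min\{d_1,d_3\}$. Let $\mathcal U\in\mathbb R^{d_1\times1\times d_3}$ have as its first $q$ fibers the first $q$ coordinate vectors divided by $\sqrt q$, and let its other fibers be zero. Then $\mathrm{Circ}(\mathcal U)$ has orthonormal columns. The diagonal blocks of $\mathrm{Circ}(\mathcal U*\mathcal U^T)$ have norm $1/q$, so $\beta_k(\mathcal U*\mathcal U^T)\le k/q=\delta$.

Since $h\le\delta d_2$, Lemma A.1 provides a regular sign tensor of size $(d_2-h)\times1\times d_3$. Append $h$ zero tubes to obtain $\mathcal H$. Append instead $h$ tubes $(\sqrt{d_3}/4,0,\dots,0)$ to obtain $\mathcal H'$. Put
$$\mathcal L=\frac a{\sqrt{d_3}}\,\mathcal U*\mathcal H^T,\qquad\mathcal L'=\frac a{\sqrt{d_3}}\,\mathcal U*\mathcal H'^T.$$
Both have $\mu_k\le\delta$ and lateral slices of norm at most $a$. Let $H$ be either $\mathrm{Circ}(\mathcal H)$ or $\mathrm{Circ}(\mathcal H')$. Then $H^TH\succeq\frac14d_2d_3I$ and, for light $E$,
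$$\|(HH^T)[E,E]\|_{sp}\le\frac{\delta d_2d_3}8+\frac{hd_3}{16}.$$
Hence $\nu_k\le\delta/2+h/(4d_2)\le\delta$ for both tensors. The difference $\mathcal L'-\mathcal L$ has $qh\le s$ non-zero fibers, located in $h$ slices, and its squared norm is $a^2h/16$. The pairs $(\mathcal L',0)$ and $(\mathcal L,\mathcal L'-\mathcal L)$ are as required. $\square$

### Proof of Proposition 4.2

Write $\|\mathcal A\|_{\circledast}=d_3^{-1}\|\mathrm{Circ}(\mathcal A)\|_*$. Let $\mathcal L^*$ be a multiple of $\mathcal G*\mathcal H^T$ with norm one, where the factors are regular and $r=1$. By (R1), the $d_3$ non-zero singular values of $\mathrm{Circ}(\mathcal L^*)$ are within a factor $3$ of one another. Their squares sum to $d_3$, so $\|\mathrm{Circ}(\mathcal L^*)\|_{sp}\le3$.

Let $q=\lceil k/2\rceil$ and $f(t)=(1-|t|/q)_+$, where $|t|$ is the cyclic distance to $0$. Set $\mathcal S^*_{1jt}=\zeta f(t)$ for all $j$, with all other entries zero, and choose $\zeta>0$ so that $\|\mathcal S^*\|_F=1$. Each lateral slice has $2q-1\le k$ non-zero fibers. The function $qf$ is the cyclic autocorrelation of the indicator of an interval of length $q$. The circulant matrix of $f$ is therefore positive semidefinite, with trace $d_3$. Since $\sum_tf(t)=q$ and $f\le1$,
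$$\|\mathcal S^*\|_{\circledast}=\zeta\sqrt{d_2},\qquad\|\mathcal S^*\|_{2,1}=\zeta qd_2\ge\sqrt{qd_2}.$$

Suppose that a minimizer of (2) has $e(\hat{\mathcal L},\hat{\mathcal S})\le1/8$. Then
$$\tfrac78\le\langle\hat{\mathcal L},\mathcal L^*\rangle\le3\|\hat{\mathcal L}\|_{\circledast},\qquad\|\hat{\mathcal L}\|_{2,1}\le2\sqrt{d_2d_3}.$$
The pair $(0,\hat{\mathcal L}+\hat{\mathcal S})$ has the same residuals as the minimizer, so $\lambda_L\|\hat{\mathcal L}\|_{\circledast}\le\lambda_S\|\hat{\mathcal L}\|_{2,1}$. Hence $\lambda_L\le8\sqrt{d_2d_3}\,\lambda_S$.

The pair $(\hat{\mathcal L}+\mathcal S^*,\hat{\mathcal S}-\mathcal S^*)$ also has the same residuals. Since $|E^*|\le2qd_2$,
$$\begin{aligned}\lambda_L\zeta\sqrt{d_2}&\ge\lambda_S\big(\|\hat{\mathcal S}\|_{2,1}-\|\hat{\mathcal S}-\mathcal S^*\|_{2,1}\big)\\&\ge\lambda_S\big(\|\mathcal S^*\|_{2,1}-2\|(\hat{\mathcal S}-\mathcal S^*)_{E^*}\|_{2,1}\big)\\&\ge\lambda_S\big(\zeta qd_2-\tfrac14\sqrt{2qd_2}\big)\ \ge\ \tfrac12\lambda_S\zeta qd_2.\end{aligned}$$
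The two bounds on $\lambda_L$ give $q\le16\sqrt{d_3}$, which contradicts $k>32\sqrt{d_3}$. $\square$

## Appendix B: Background on the t-product and on concentration

The first two facts are standard; see [9].

**Fact B.1.** We have $\langle\mathrm{Circ}(\mathcal A),\mathrm{Circ}(\mathcal B)\rangle=d_3\langle\mathcal A,\mathcal B\rangle$. Column $(j,0)$ of $\mathrm{Circ}(\mathcal A)$ is lateral slice $j$, and row $(i,0)$ is horizontal slice $i$ reflected by $t\mapsto-t$. Block-circulant matrices are closed under linear combinations, products and transposes. The spectral projections of a symmetric one are polynomials in it, and so are block-circulant.

**Fact B.2.** Define the Fourier slices $\tilde A_\ell=d_3^{-1/2}\sum_t\exp(-2\pi\mathrm i\ell t/d_3)A_{::t}$. A fixed unitary change of bases turns $\mathrm{Circ}(\mathcal A)$ into the block-diagonal matrix with blocks $\sqrt{d_3}\tilde A_\ell$. The tubal rank is the largest rank of a Fourier slice, and $\rho(\mathcal A)$ is the sum of these ranks.

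**Fact B.3** ([10], Theorem 3.1). Let $\mathbb A$ be a set of matrices with Frobenius radius $d_F$ and spectral radius $d_{sp}$. Let $\gamma_2$ be its Talagrand functional for the spectral norm, and let $g$ be standard Gaussian. For $u>0$,
$$\sup_{A\in\mathbb A}\big|\|Ag\|_2^2-\|A\|_F^2\big|\le C\{\gamma_2(\gamma_2+d_F)+d_Fd_{sp}\}+u$$
except with probability
$$2\exp\Big(-c\min\Big\{\frac{u^2}{d_{sp}^2(\gamma_2+d_F)^2},\frac u{d_{sp}^2}\Big\}\Big).$$

**Fact B.4** (Hanson–Wright inequality; [21], Theorem 6.2.1). Let $g$ have i.i.d. standard Gaussian or uniform sign entries. For a fixed matrix $A$ and $u>0$, with probability at least $1-2\exp(-u)$,
$$|g^TAg-\mathrm{tr}A|\le C\big(\sqrt u\|A\|_F+u\|A\|_{sp}\big).$$

The majorizing measure theorem is used in the form $\gamma_2(K,\|\cdot\|_2)\le C\,\mathbb E\sup_{z\in K}\langle g,z\rangle$. This theorem, and the other classical concentration, comparison and net arguments above, can be found in [21].
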